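# What Does Adaptivity Cost? A Sharp Factor of Two for Database Dependent Gaussian Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** The noise left by approximate Homomorphic Encryption (HE) has a variance that depends on the data. Ogilvie gave a sufficient condition for one Gaussian release of this kind to satisfy Differential Privacy (DP), in terms of the dimension $d$, a bound $T$ on ratios of standard deviations, and a bound $K$ on the normalized change in the mean. We allow the $d$ coordinates to be released over many rounds, with means and covariance matrices depending on the database and on all earlier outputs.

We prove that, at every $\varepsilon$, such a mechanism has $\delta$ at most twice that of one explicit pair of Gaussians, which is itself a mechanism in the class. The constant 2 is best possible. Here $K$ is measured axis by axis; under the weaker normalization of Ogilvie's multivariate theorem we obtain a constant of at most $e$. For the single releases covered by that theorem, we determine the optimal $\delta$ at every $\varepsilon$ as a maximum over four real parameters and one integer.

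**Keywords:** Differential Privacy · Adaptive Composition · Homomorphic Encryption

## 1 Introduction

Approximate Homomorphic Encryption returns the result of a computation together with some noise, and Differential Privacy is usually obtained by adding noise. Ogilvie [13] asked whether the first kind of noise can serve as the second. The obstacle is that its variance changes with the database. The main theorem of [13] bounds the resulting leakage for a single Gaussian output with diagonal covariance.

That bound has no matching lower bound. It also does not cover an analyst who reads one result before choosing the next computation, and who can thereby influence how the next variance depends on the data.

This leads to our question: *how private is database dependent Gaussian noise when it can be steered by earlier outputs?*

If the variance does not depend on the database, steering gains nothing [11,18]. If it does, we show that steering always gains something. Nevertheless it can at most double $\delta$, however many rounds are used.

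### 1.1 Contributions

Let $\delta^*(\varepsilon)$ be the privacy profile of the pair $\big(N(Ke_1,T^2I_d),\,N(0,I_d)\big)$. It is a difference of two non-central chi-squared tails, and no guarantee stated in terms of $d,T,K$ can be smaller.

Our main result, Theorem 2, is that every adaptive mechanism with these parameters is $(\varepsilon,2\delta^*(\varepsilon))$-differentially private. There is no restriction on $\varepsilon$ or $\delta$. Theorem 3 shows that 2 is the best constant, even for arbitrarily small $\delta$.

Theorem 2 measures each coordinate of the shift against the smaller of its two standard deviations. This covers the hypotheses of Theorem 2 and Corollary 2 of [13]. Theorem 3 of [13] assumes slightly less. Under that assumption our Theorem 4 gives a constant of at most $e$, again with full adaptivity; we do not know the best constant there.

Finally, Theorem 5 gives the exact optimum for one release under the hypotheses of Theorem 3 of [13], for all parameter values.

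### 1.2 Related Work

**Database Dependent Noise.** Gaussian noise with a data dependent scale goes back to smooth sensitivity [12], and has been analyzed through Rényi divergences [4,9]. The exact profile for a fixed variance is due to Balle and Wang [1]. Wei, Lu, Magdon-Ismail and Zikas [20] express the profile of any *given* Gaussian pair through generalized chi-squared distributions. Their explicit bound for simultaneous changes of mean and covariance uses a triangle inequality and assumes ordered covariances.

**Adaptive Composition.** Adaptively chosen privacy parameters were introduced in [17]. They cost nothing for Rényi DP [7] or Gaussian DP [11,18]. Gaussian DP does not apply when variances differ, so Rényi accounting is the strongest earlier method we know for our setting. Its usual conversion to $(\varepsilon,\delta)$ loses an unbounded factor in $\delta$ (Remark 2).

Tran et al. [19] and Regehr et al. [16] show that exact accounting generally fails under full adaptivity. Theorem 3(a) is an instance of their observation about crossing privacy curves. For symmetric queries, [16] bounds the damage by a factor, in both $\varepsilon$ and $\delta$, that is logarithmic in the number of rounds. Our backward induction has the form of the residue condition of [16]. What is new is a family of bounds that satisfies it for Gaussians of unequal variance.

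**Gaussian Inequalities.** We use Ehrhard's inequality [6] through two known consequences: the skewness of convex functions of Gaussians (see [14]) and Fogarty's comparison above the median [8]. The passage from an integrated comparison to a pointwise one in Theorem 4 follows the method of Bentkus and Pinelis [2,15].

### 1.3 Paper Outline

Section 2 sets up the model. Section 3 states the results and proves the main theorem and its sharpness. Section 4 gives a numerical example, and Sections 5 and 6 conclude. The remaining proofs are in Appendix A.

## 2 Background

### 2.1 Basic Notation

We write $Z$ for a standard normal variable, $\varphi$ and $\Phi$ for its density and distribution function, and $\xi$ for an exponential variable of mean 1. We write $\chi^2_d(\nu)$ for a chi-squared variable with $d$ degrees of freedom and non-centrality $\nu$. Its density is log-concave for $d\ge2$ (see [21, Theorem 1]). Throughout, $T>1$ and $c=T^2-1$.

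Ehrhard's inequality [6] states that for a nondegenerate Gaussian measure $P$, nonempty convex sets $A,B$, and $s\in[0,1]$,
$$\Phi^{-1}\big(P(sA+(1-s)B)\big)\ge s\,\Phi^{-1}(P(A))+(1-s)\,\Phi^{-1}(P(B)).$$

**Lemma 1 ([6,8]).** *Let $X\sim P=N(\beta,\Sigma)$ on $\mathbb R^n$, with $\Sigma\succ0$.*

*(a) If $\ell$ is a convex polynomial of degree at most 2, then $\ell(X)$ has the law of $f(Z)$ for a convex nondecreasing $f$. Unless $\ell$ is constant, $f$ is strictly increasing.*

*(b) If $C\ne\mathbb R^n$ is closed and convex, $P(C)\ge\frac12$, and $P'=N(\beta,\Sigma')$ with $\Sigma'\succeq\Sigma$, then $P'(C)\le P(C)$.*

*Proof.* (a) For nonconstant $\ell$, the map $x\mapsto\Phi^{-1}(P(\ell\le x))$ is an increasing bijection from $(\inf\ell,\infty)$ to $\mathbb R$. It is concave by Ehrhard's inequality. Let $f$ be its inverse.

(b) The function $u(v)=\Phi^{-1}(P(C-v))$ is finite and concave, so $u(v)\le u(0)+a\cdot v$ for some $a$. Let $W\sim N(0,\Sigma'-\Sigma)$. Since $u(0)\ge0$,
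$$P'(C)=\mathbb E\,\Phi(u(W))\le\Phi\left(\frac{u(0)}{\sqrt{1+\operatorname{Var}(a\cdot W)}}\right)\le P(C).\qquad\square$$

### 2.2 Differential Privacy

Let $\mathcal P=(P,Q)$ be a pair of distributions with positive densities $p,q$. Its *loss* is $L=\ln(p/q)(X)$ with $X\sim P$. Its *profile* is
$$\delta_{\mathcal P}(t)=\sup_S\big(P(S)-e^tQ(S)\big)=\mathbb E(1-e^{t-L})_+,\qquad t\in\mathbb R.$$
This function is continuous and nonincreasing. We also denote the last expression by $\delta_L(t)$, for any random variable $L$. For independent variables, $\delta_{L+L'}(t)=\mathbb E\,\delta_L(t-L')$. Losses add under the product $\otimes$ of pairs. The *reversal* of $\mathcal P$ is $(Q,P)$, and $\mathcal P$ is *trivial* if $P=Q$.

A mechanism is $(\varepsilon,\delta)$-differentially private if, for every ordered pair of adjacent databases, its two output laws have profile at most $\delta$ at $\varepsilon$.

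Write $\mathcal G(\mu,\tau)=(N(\mu,\tau^2),N(0,1))$. Its loss is
$$\tfrac12(\tau^2-1)Z^2+\tau\mu Z+\tfrac12\mu^2-\ln\tau.\tag{1}$$
An invertible affine map takes any nondegenerate pair $(N(\beta,\Sigma),N(\beta',\Sigma'))$ to a *normal form* $\bigotimes_i\mathcal G(\mu_i,\tau_i)$, where the $\tau_i^2$ are the eigenvalues of $\Sigma'^{-1}\Sigma$. We call the pair *wide* if all $\tau_i\ge1$. In that case $\ln(p/q)$ is convex. We measure the shift by
$$\kappa^2=\sum_i\frac{\mu_i^2}{\min(1,\tau_i^2)}\qquad\text{or}\qquad\kappa_0^2=\sum_i\mu_i^2=(\beta-\beta')^\top\Sigma'^{-1}(\beta-\beta').$$
For diagonal covariances with standard deviations $\rho_i,\rho_i'$, we have $\kappa^2=\sum_i(\beta_i-\beta_i')^2/\min(\rho_i,\rho_i')^2$.

### 2.3 Adaptive Gaussian Mechanisms

An *adaptive Gaussian mechanism* runs in rounds and publishes its whole transcript. The transcript so far determines whether to stop and, if not, the dimension of the next output. That output is Gaussian. Its mean and positive definite covariance are measurable functions of the database and the transcript so far. Two databases and a transcript thus determine a Gaussian pair for each round.

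**Definition 1.** *Such a mechanism is a $(d,T,K)$-mechanism if, for every ordered pair of adjacent databases and every transcript:*

1. *the dimensions of the rounds sum to at most $d$;*
2. *every $\tau_i$ of every round lies in $[1/T,T]$;*
3. *the values $\kappa^2$ of the rounds sum to at most $K^2$.*

*It is a weak $(d,T,K)$-mechanism if this holds with $\kappa_0$ in place of $\kappa$.*

The division of $d$ and $K^2$ among the rounds may depend on the transcript.

The two notions are close. Exchanging the databases shows that a weak mechanism satisfies both $\sum\mu_i^2\le K^2$ and $\sum\mu_i^2/\tau_i^2\le K^2$. Since $\max(1,\tau^{-2})\le\frac{T^2}{1+T^2}(1+\tau^{-2})$ on $[1/T,T]$, it is a $\big(d,T,K\sqrt{2T^2/(1+T^2)}\big)$-mechanism. For $d=1$ the notions coincide.

Our *reference pair* is $\mathcal S_{d,K}=(N(Ke_1,T^2I_d),N(0,I_d))$, with profile $\delta^*$. The sublevel sets of its log-likelihood ratio are balls centred at $-(K/c)e_1$, and its loss is
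$$\tfrac c2\,\chi_d^2(T^2K^2/c^2)-\tfrac{K^2}{2c}-d\ln T.$$
Hence, with $x=2(\varepsilon+d\ln T)/c+K^2/c^2$,
$$\delta^*(\varepsilon)=\Pr\big[\chi^2_d(T^2K^2/c^2)>x\big]-e^\varepsilon\Pr\big[\chi^2_d(K^2/c^2)>T^2x\big].\tag{2}$$

A pair defines a mechanism by letting one bit of the database select $P$ or $Q$. In this way $\mathcal S_{d,K}$ is a one-round $(d,T,K)$-mechanism, so (2) is a lower bound for any general guarantee.

### 2.4 Notation Key

| Symbol | Meaning |
|---|---|
| $d$ | total number of released coordinates |
| $T$, $c$ | bound on ratios of standard deviations, and $T^2-1$ |
| $K$ | bound on the total normalized shift |
| $\mathcal G(\mu,\tau)$ | scalar Gaussian pair |
| $\mathcal S_{d,K}$, $\delta^*$ | reference pair and its profile |
| $H_{\mathcal P}$ | half profile (Section 3) |

## 3 Differential Privacy Analysis

We begin with the result to be improved, restated in our terminology.

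**Theorem 1 ([13, Theorem 3]).** *Let $D=2\ln(1/\delta)$. A one-round weak $(d,T,K)$-mechanism with diagonal covariances is $(\varepsilon,\delta)$-differentially private if*
$$\varepsilon>\sqrt{\left(\tfrac12dc+T^4K^2\right)D}+\tfrac12T^2K^2+\tfrac12c(D+d)+d\ln T.$$

This is the printed statement. The calculation in the appendix of [13] gives $c^2$ in place of $c$ under the square root.

**Theorem 2.** *Every $(d,T,K)$-mechanism is $(\varepsilon,2\delta^*(\varepsilon))$-differentially private for every $\varepsilon\ge0$.*

One would like to replace the rounds, one at a time, by coordinates of the reference pair. A replacement can lower the profile, however, and we cannot afford a constant factor in each round. We therefore pay the factor once, by passing to the *half profile*
$$H_{\mathcal P}(t)=\sup\big\{\mathbb E_P\psi-e^t\,\mathbb E_Q\psi\ :\ 0\le\psi\le2,\ \mathbb E_P\psi\le1\big\}.$$
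Clearly $(1-e^t)_+\le\delta_{\mathcal P}(t)\le H_{\mathcal P}(t)\le2\delta_{\mathcal P}(t)$. The next four lemmas show that the replacements cost nothing in terms of $H$.

**Lemma 2.** *Let $\mathcal P$ be wide, with loss distributed as $f(Z)$ as in Lemma 1(a). Then $H_{\mathcal P}=\delta_{f(|Z|)}$. In particular, $H_{\mathcal P}(t)=2\delta_{\mathcal P}(t)$ for $t\ge f(0)$, and $H_{\mathcal P}(t)=1-be^t$ for $t\le f(0)$, where $b$ is a constant. If $\mathcal P$ is nontrivial, the supremum is attained by $\psi=2\cdot\mathbf 1_{C^{\mathrm c}}$, where*
$$C=\{\ln(p/q)\le\max(t,f(0))\}.$$

*Proof.* The objective is $\mathbb E_P[\psi\,(1-e^{t-L})]$, and $1-e^{t-L}$ increases with $L$. It is maximized by placing weight 2 on the largest values of $L$, until either $L$ falls to $t$ or probability $\frac12$ has been used. The upper half of the law of $f(Z)$, normalized, is the law of $f(|Z|)$. $\square$

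**Lemma 3.** *If $\mathcal P$ is a wide pair in dimension $n\ge1$ with all $\tau_i\le T$ and $\|\mu\|\le k$, then $H_{\mathcal P}\le H_{\mathcal S_{n,k}}$.*

*Proof.* A trivial pair has $H(t)=(1-e^t)_+$, so assume $\mathcal P$ is nontrivial and in normal form. Fix $t$ and take $C$ from Lemma 2. Observe that
$$P'(C)\le P(C)\quad\Longrightarrow\quad H_{(P,Q)}(t)\le H_{(P',Q)}(t).\tag{3}$$
Indeed, the test $2\frac{P(C^{\mathrm c})}{P'(C^{\mathrm c})}\mathbf 1_{C^{\mathrm c}}$ has the same mean under $P'$ as the optimal test has under $P$, and no larger mean under $Q$.

The set $C$ is closed and convex, and $\frac12\le P(C)<1$. By Lemma 1(b), (3) applies with $P'=N(\mu,T^2I)$. After a rotation this gives $H_{\mathcal P}\le H_{\mathcal S_{n,\|\mu\|}}$.

For $\mathcal S_{n,\|\mu\|}$, the set $C$ is a ball centred at $-(\|\mu\|/c)e_1$. Moving the mean from $\|\mu\|e_1$ to $ke_1$ takes it away from the centre, which cannot increase the mass of the ball. A second use of (3) finishes the proof. $\square$

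It remains to handle coordinates on which the first distribution is the narrower one. For equal means, the inequality in the next lemma is Lemma 3 of [20].

**Lemma 4.** *Let $\mathcal W=(P,Q)$ be nontrivial and wide, let $\mathcal N$ be its reversal, and put $\Delta=\delta_{\mathcal W}-\delta_{\mathcal N}$. For all $s\ge0$,*
$$\Delta(s)\ge0\qquad\text{and}\qquad\Delta(-s)=-e^{-s}\Delta(s).$$

*Proof.* From $x_+=x+(-x)_+$ we get $\delta_{\mathcal N}(-s)=1-e^{-s}+e^{-s}\delta_{\mathcal W}(s)$, and the same with $\mathcal W,\mathcal N$ exchanged. Subtracting gives the identity.

Let $\ell=\ln(p/q)$. For $u\in[0,1]$, let $P_u$ be the Gaussian with density proportional to $p^uq^{1-u}$. By Lemma 1(a), $\ell$ has the law of $f_u(Z)$ under $P_u$, where $f_u$ is convex with inverse $z_u(x)=\Phi^{-1}(P_u(\ell\le x))$. The classical Gaussian covariance identity gives
$$\operatorname{Cov}\big(f_u(Z),\mathbf 1_{Z>z}\big)=\varphi(z)G_u(z),\qquad G_u(z)=\int_0^1\mathbb E f_u'\big(rz+\sqrt{1-r^2}\,Z\big)\,dr.$$
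Each $G_u$ is nondecreasing, because $f_u'$ is. Since $\partial_uP_u(\ell\le x)=-\operatorname{Cov}_{P_u}(\ell,\mathbf 1_{\ell>x})$, we have $\partial_uz_u(x)=-G_u(z_u(x))$. Therefore
$$z_0(x)-z_1(x)=\int_0^1G_u(z_u(x))\,du\quad\text{is nondecreasing in }x.\tag{4}$$

Fix $s\ge0$ and let $A=\{\ell<-s\}$, so that $\delta_{\mathcal N}(s)=Q(A)-e^sP(A)$. If $A$ is null there is nothing to prove. Otherwise write $Q(A)=\Phi(a)$ and $P(A)=\Phi(b)$, where $a=z_0(-s)$ and $b=z_1(-s)$.

If $a+b\ge0$, testing $\mathcal W$ with the complement of $A$ gives
$$\Delta(s)\ge(e^s-1)\big(P(A)+Q(A)-1\big)\ge0.$$

If $a+b<0$, choose $x>-s$ with $z_0(x)=-b$, and let $S=\{\ell>x\}$. Then $Q(S)=P(A)$. By (4), $-b-z_1(x)\ge a-b$, so $P(S)=\Phi(-z_1(x))\ge Q(A)$. Again $\Delta(s)\ge0$. $\square$

**Lemma 5.** *Let $\mathcal W$ and $\mathcal R$ be wide pairs, and let $L$ be the loss of either $\mathcal W$ or its reversal. Then for all $t$,*
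$$\mathbb E\,H_{\mathcal R}(t-L)\le H_{\mathcal W\otimes\mathcal R}(t).$$

*Proof.* Equality holds if $\mathcal W$ is trivial, so assume it is not. Represent the loss of $\mathcal R$ as $f(Z)$, with $Z$ independent of $L$. By Lemma 2 the left side is $V(t):=\delta_{L+f(|Z|)}(t)$. We first show that
$$V(t)\le2\delta_{\mathcal W\otimes\mathcal R}(t)\quad\text{for all }t.\tag{5}$$
If $L$ is the loss of $\mathcal W$, this follows from $H_{\mathcal R}\le2\delta_{\mathcal R}$. So let $L$ be the loss of the reversal $\mathcal N$.

We claim that for all $s\in\mathbb R$ and $r>0$,
$$\int_{s-r}^{s}\delta_{\mathcal N}\le\int_{s-r}^{s+r}\delta_{\mathcal W}.\tag{6}$$
Suppose $s\ge0$. The negative part of $[s-r,s+r]$ reflects into its positive part. By Lemma 4, both $\Delta(v)$ and $\Delta(v)+\Delta(-v)$ are nonnegative for $v\ge0$. Hence $\int_{s-r}^{s+r}\Delta\ge0$, which implies (6).

Suppose instead $s<0$. For $v\in[0,r]$, Lemma 4 and monotonicity give
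$$\delta_{\mathcal N}(s-v)-\delta_{\mathcal W}(s-v)=e^{s-v}\Delta(v-s)\le\delta_{\mathcal W}(v-s)\le\delta_{\mathcal W}(s+v).$$
Integrating over $v$ proves (6).

Now let $U=f(|Z|)-f(0)$. If $\mathcal R$ is nontrivial, $U$ has distribution function $2\Phi(f^{-1}(f(0)+u))-1$, which is concave for $u\ge0$. So $U$ has a nonincreasing density, and is a mixture of uniform variables on intervals $[0,r]$. Dividing (6) by $r$ and averaging gives
$$\mathbb E\,\delta_{\mathcal N}(s-U)\le\mathbb E\,\delta_{\mathcal W}(s-U)+\mathbb E\,\delta_{\mathcal W}(s+U).$$
If $\mathcal R$ is trivial then $U=0$, and the same inequality follows by letting $r\to0$.

Take $s=t-f(0)$. Convexity gives $f(-|Z|)\ge f(0)-U$, that is, $s+U\ge t-f(-|Z|)$. Thus
$$V(t)\le\mathbb E\,\delta_{\mathcal W}\big(t-f(|Z|)\big)+\mathbb E\,\delta_{\mathcal W}\big(t-f(-|Z|)\big)=2\,\mathbb E\,\delta_{\mathcal W}\big(t-f(Z)\big),$$
which is (5).

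Finally, let $m$ be the median loss of the wide pair $\mathcal W\otimes\mathcal R$. For $t\ge m$, the lemma follows from (5) and Lemma 2. On the remaining range, regard both sides as functions of $\gamma=e^t\in[0,e^m]$. Then $V$ is convex, $H_{\mathcal W\otimes\mathcal R}$ is affine, both equal 1 at $\gamma=0$, and the inequality holds at $\gamma=e^m$. It therefore holds throughout. $\square$

*Proof of Theorem 2.* Fix an ordered pair of adjacent databases. In each round, apply an affine map to normal form, chosen measurably in the history, and reveal the coordinates one at a time. This is an invertible re-encoding of the transcript, so the profile is unchanged. After padding with trivial steps, we have $d$ adaptively chosen scalar pairs $\mathcal G(\mu,\tau)$.

Put $\kappa=|\mu|/\min(1,\tau)$. Up to an affine map, a step with $\tau\ge1$ is $\mathcal G(\kappa,\tau)$, and a step with $\tau<1$ is the reversal of $\mathcal G(\kappa,1/\tau)$.

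We show by induction that any $n$-step process with ratios in $[1/T,T]$, and with $\sum\kappa^2\le k^2$ on every path, has profile at most $H_{\mathcal S_{n,k}}$ on all of $\mathbb R$. For $n=0$ we take $\mathcal S_{0,k}$ to be trivial, and both sides equal $(1-e^t)_+$.

For $n\ge1$, the first step is $\mathcal W=\mathcal G(\kappa,\tau')$ or its reversal, for some $\tau'\in[1,T]$. Let $L$ be its loss. Given its outcome $y$, the remaining process has a profile $\delta_y$. By induction $\delta_y\le H_{\mathcal R}$, where $\mathcal R=\mathcal S_{n-1,\sqrt{k^2-\kappa^2}}$ does not depend on $y$. Lemmas 5 and 3 now give
$$\delta(t)=\mathbb E\,\delta_y(t-L)\le\mathbb E\,H_{\mathcal R}(t-L)\le H_{\mathcal W\otimes\mathcal R}(t)\le H_{\mathcal S_{n,k}}(t).$$
The theorem follows from $H_{\mathcal S_{d,K}}\le2\delta^*$. $\square$

*Remark 1.* Suppose that, for each ordered pair, the conditions of Definition 1 hold only with probability $1-\eta$ under the first database. Then the mechanism is $(\varepsilon,2\delta^*(\varepsilon)+\eta)$-differentially private. To see this, stop both processes just before the first round that would violate a condition. The proof applies to the stopped pair, which agrees with the original pair on transcripts that are never stopped early.

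The factor 2 cannot be improved.

**Theorem 3.** *(a) For all $d\ge2$, $T>1$, $K\ge0$ and $\varepsilon\ge0$, some $(d,T,K)$-mechanism is not $(\varepsilon,\delta^*(\varepsilon))$-differentially private.*

*(b) For all $\delta_0\in(0,\frac12]$ and $\eta\in(0,1)$, there are $d,T,K,\varepsilon$ with $|\delta^*(\varepsilon)-\delta_0|<\eta$, and a $(d,T,K)$-mechanism that is not $(\varepsilon,(2-\eta)\delta^*(\varepsilon))$-differentially private. Each of its rounds is scalar and has $\kappa^2=K^2/d$.*

*Proof.* (a) First run $\mathcal S_{d-1,K}$. Its loss $L$ is a fixed function of the output. Then run $\mathcal W=\mathcal G(0,T)$ if $L\le\varepsilon$, and its reversal otherwise. By Lemma 4, the profile at $\varepsilon$ is
$$\delta^*(\varepsilon)+\mathbb E\big[e^{\varepsilon-L}\Delta(L-\varepsilon)\mathbf 1_{L>\varepsilon}\big],$$
and the integrand is nonnegative. By (1), the reversal has loss at most $\ln T$, while $\mathcal W$ has unbounded loss. So $\Delta(s)>0$ for $s\ge\ln T$. As $L$ is unbounded above, the expectation is positive.

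(b) We use the reflection principle. Let $z=-\Phi^{-1}(\delta_0)\ge0$, $K=T^2$ and $\varepsilon=K^2/2+zTK$. Round $i$ is $\mathcal G(K/\sqrt d,\tau_i)$, with output $y_i$. Put $Z_i=(y_i-K/\sqrt d)/\tau_i$ and $S_i=(Z_1+\dots+Z_i)/\sqrt d$. Let $\nu$ be the first $i$ with $S_i>z$, or $d$ if there is none. Choose $\tau_i=T$ for $i\le\nu$ and $\tau_i=1$ afterwards. This choice depends only on earlier outputs.

Under the first distribution the $Z_i$ are independent standard normals. Fix $d$ and let $T\to\infty$. By (1), the total loss satisfies $(L-\varepsilon)/(TK)\to S_\nu-z$, which is almost surely nonzero. The profile at $\varepsilon$ therefore tends to $\Pr[\max_{i\le d}S_i>z]$. The same calculation without switching gives $\delta^*(\varepsilon)\to\delta_0$. By Donsker's theorem and the reflection principle, $\Pr[\max_{i\le d}S_i>z]\to2\delta_0$ as $d\to\infty$. $\square$

The examples in (b) have large $\varepsilon$. The next result gives a smaller constant when $\delta^*$ decays quickly, and needs only the weak hypothesis.

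**Theorem 4.** *For every weak $(d,T,K)$-mechanism, the profile $\delta$ of any adjacent pair satisfies*
$$\int_t^\infty\delta(s)\,ds\le\int_t^\infty\delta^*(s)\,ds\qquad\text{for all }t\in\mathbb R.\tag{7}$$
*If $d\ge2$, the mechanism is $(\varepsilon,C\delta^*(\varepsilon))$-differentially private for every $\varepsilon\ge0$, where*
$$C=\min\left\{e,\ \frac e2\,e^{1/(6\Lambda)}\right\},\qquad\Lambda=-(\ln\delta^*)'(\varepsilon).$$

*Proof.* See Appendix A.1.

The slope $\Lambda$ is the subtracted term in (2) divided by $\delta^*(\varepsilon)$. The case $d=1$ is covered by Theorem 2. For a direct comparison with Theorem 1, we record an elementary consequence, which Rényi accounting would also give.

**Corollary 1.** *Let $D=2\ln(1/\delta)$. Every weak $(d,T,K)$-mechanism is $(\varepsilon,\delta)$-differentially private if*
$$\varepsilon\ge\sqrt{\left(\tfrac12dc^2+T^2K^2\right)D}+\tfrac12K^2+\tfrac12c(D+d)-d\ln T.$$

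*Proof.* Let $M^*$ be the moment generating function of the reference loss. Integrating (7) against $e^{\lambda t}$ gives $\mathbb Ee^{\lambda L}\le M^*(\lambda)$ for $0<\lambda<1/c$; see (8) below. From (1) and $-\ln(1-u)-u\le\frac{u^2}{2(1-u)}$,
$$\ln M^*(\lambda)\le\lambda a+\frac{\lambda^2v}{2(1-c\lambda)},\qquad a=\tfrac12K^2+\tfrac12dc-d\ln T,\quad v=\tfrac12dc^2+T^2K^2.$$
The sub-gamma tail bound [3, Section 2.4] then gives $\Pr[L>a+\sqrt{vD}+cD/2]\le e^{-D/2}=\delta$. $\square$

*Remark 2.* With the optimal Rényi bounds, the usual conversion [5] gives
$$\delta_R(\varepsilon)=\inf_{0<\lambda<1/c}M^*(\lambda)e^{-\lambda\varepsilon}\frac{\lambda^\lambda}{(1+\lambda)^{1+\lambda}}.$$
For $d\ge2$, the ratio $\delta_R(\varepsilon)/\delta^*(\varepsilon)$ tends to infinity with $\varepsilon$ (Appendix A.2). Theorems 2 and 4 therefore improve on it by an unbounded factor.

We finish with the setting of Theorem 1. Even here the reference pair is not always the worst. Fix $d$, let $K=T^2\to\infty$, and take $\varepsilon=K^2/2-K^{5/4}$. By (1), the profile of $\mathcal G(K,1)$ tends to 1, while $\delta^*(\varepsilon)\to\frac12$. The following description is valid in all regimes.

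**Theorem 5.** *Let $d\ge2$ and $\varepsilon\ge0$. The least $\delta$ for which all one-round weak $(d,T,K)$-mechanisms are $(\varepsilon,\delta)$-differentially private is the maximum of $\delta_{\mathcal P}(\varepsilon)$ over the pairs*
$$\mathcal P=\mathcal G(\mu_1,\tau_1)\otimes\mathcal G(\mu_2,\tau_2)\otimes\mathcal G(0,T)^{\otimes j}\otimes\mathcal G(0,1/T)^{\otimes(d-2-j)}$$
*with $0\le j\le d-2$, $\tau_1,\tau_2\in[1/T,T]$, $\mu_1^2+\mu_2^2\le K^2$ and $\mu_1^2/\tau_1^2+\mu_2^2/\tau_2^2\le K^2$. The value is the same if covariances are required to be diagonal.*

*Proof.* See Appendix A.3.

## 4 Case Study

In the noise model of [13], the variance after a homomorphic multiplication depends on the messages. If later circuits use earlier decrypted results, it also depends on the transcript. Definition 1 covers this situation provided each output is Gaussian given the earlier ones. For an actual encryption scheme that is a modelling assumption, and we do not prove it.

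To compare the bounds, we take $d=10$ and the target $\delta=2^{-12}\approx2.44\times10^{-4}$ from the experiments of [13]. We isolate the effect of the variance by setting $K=0$, and choose the illustrative value $T^2=1.02$. Formula (2) then becomes elementary, since $\Pr[\chi^2_{10}(0)>2y]=e^{-y}\sum_{j=0}^4y^j/j!$.

For one release, Theorem 1 requires $\varepsilon\approx1.66$, or $0.55$ with $c^2$ under the square root. Corollary 1 requires $\varepsilon\approx0.35$. At $\varepsilon=0.16$ we have $\Lambda\approx37$ and the following values.

| Bound at $\varepsilon=0.16$ | Approximate $\delta$ |
|---|---|
| Rényi accounting, $\delta_R$ | $4.7\times10^{-4}$ |
| Theorem 2 | $2.04\times10^{-4}$ |
| Theorem 4 | $1.39\times10^{-4}$ |
| Lower bound $\delta^*$ | $1.02\times10^{-4}$ |

Both new bounds meet the target at $\varepsilon=0.16$, even when the ten coordinates are released adaptively.

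## 5 Conclusion

One explicit pair of Gaussians determines the worst-case privacy of adaptive, database dependent Gaussian noise to within a factor of 2 in $\delta$, and that factor is optimal. Under the weaker normalization of the shift, the factor is at most $e$. For one release, the worst case is attained by a pair with at most two shifted axes and extreme variance ratios on all the others.

## 6 Further Work

**The Weak Hypothesis.** The best universal constant for weak mechanisms lies in $[2,e]$. Its value is open.

**A Closed Form.** Theorem 5 leaves a small optimization problem. We do not know whether $j=d-2$ always attains the maximum.

**Hidden Intermediate Values.** Our model publishes the whole transcript, and every coordinate counts towards $d$. Better bounds may be possible when only the last iterate is decrypted.

## A Differential Privacy Proofs

For a loss $L$, write $M(\lambda)=\mathbb Ee^{\lambda L}$ and $I_L(t)=\int_t^\infty\delta_L$. By Tonelli's theorem, for $\lambda>0$,
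$$\int_{\mathbb R}e^{\lambda t}\delta_L(t)\,dt=\frac{M(\lambda)}{\lambda(\lambda+1)},\qquad\int_{\mathbb R}e^{\lambda t}I_L(t)\,dt=\frac{M(\lambda)}{\lambda^2(\lambda+1)}.\tag{8}$$
For $\mathcal G(\mu,\tau)$ with $a=\tau^2-1\le c$ and $0<\lambda<1/c$, a Gaussian integral in (1) gives
$$\begin{aligned}\ln M(\lambda)&=\frac{\lambda(\lambda+1)\mu^2}{2(1-\lambda a)}-\frac\lambda2\ln(1+a)-\frac12\ln(1-\lambda a)\\&=\frac{\lambda(\lambda+1)}2\int\frac{w(dx)}{1-\lambda x}.\end{aligned}\tag{9}$$
Here $w$ consists of an atom of mass $\mu^2$ at $a$ and the density $|x|/(1+x)$ on the interval between $0$ and $a$. The second equality follows by differentiating the logarithmic terms in $a$.

### A.1 Proof of Theorem 4

**One step.** Let $L$ and $\tilde L$ be the losses of $\mathcal G(\mu,\tau)$ and $\mathcal G(\tilde\mu,T)$, where $|\mu|\le\tilde\mu$ and $\tau\in[1/T,T]$. Let $w,\tilde w$ be their measures in (9). We show that $I_L\le I_{\tilde L}$.

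First, $\int g\,dw\le\int g\,d\tilde w$ for every nonnegative nondecreasing $g$. The atom of $\tilde w$ is at least as heavy as that of $w$, and at least as far right. If $\tau\ge1$, the continuous part of $w$ is a restriction of that of $\tilde w$. If $\tau<1$, it lies to the left of 0 and has mass
$$\tau^2-1-2\ln\tau\le T^{-2}-1+2\ln T\le T^2-1-2\ln T.$$
The last expression is the mass of the continuous part of $\tilde w$, and the last inequality is $\sinh(2\ln T)\ge2\ln T$.

It follows that
$$J(t):=\frac12\int\Pr[x\xi>t]\,(\tilde w-w)(dx)\ge0.$$
Since $\int e^{\lambda t}\Pr[x\xi>t]\,dt=1/(\lambda(1-\lambda x))$, equation (9) shows that $J$ has transform $(\ln\tilde M-\ln M)/(\lambda^2(\lambda+1))$. Also,
$$\tilde M-M=(\ln\tilde M-\ln M)\int_0^1M^{1-s}\tilde M^s\,ds.$$
Each loss is constant, Gaussian, or an affine image of a non-central chi-squared variable, and so is infinitely divisible. The last integral is therefore the moment generating function of some random variable $Y$. By (8) and uniqueness of two-sided Laplace transforms,
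$$I_{\tilde L}(t)-I_L(t)=\mathbb E\,J(t-Y)\ge0$$
for almost every $t$. By continuity, $I_L\le I_{\tilde L}$ everywhere.

**Induction.** Reduce to scalar steps as in Theorem 2. We claim that $n$ steps with $\sum\mu^2\le k^2$ satisfy $I\le I_{\mathcal S_{n,k}}$. For $n=1$, use the one-step bound with $\tilde\mu=k$. For $n\ge2$, let $L$ be the loss of the first step $\mathcal G(\mu,\tau)$. Take $\tilde\mu=|\mu|$, and let $R$ be an independent loss of $\mathcal S_{n-1,\sqrt{k^2-\mu^2}}$. Conditioning on the first outcome gives
$$I(t)\le\mathbb E\,I_R(t-L)=\mathbb E\,I_L(t-R)\le\mathbb E\,I_{\tilde L}(t-R)=I_{\mathcal S_{n,k}}(t).$$
This proves (7).

**Pointwise bound.** We have $I_L(t)=\mathbb E\,\omega(L-t)$, where $\omega(v)=(v-1+e^{-v})\mathbf 1_{v>0}$. For $y>0$, let $h=\ln((e^y-1)/y)>0$. Then
$$(1-e^{-x})_+\le\omega(x+h)/y\qquad\text{for all }x.$$
This is clear for $x\le0$. For $x>0$ and $v=x+h$, it follows from
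$$\omega(v)-y(1-e^{-x})=(v-y)-1+e^{y-v}\ge0.$$

For $d\ge2$ the reference loss $L^*$ has a log-concave density, so $\delta^*(t)=\Pr[L^*-\xi>t]$ is log-concave. Hence $\delta^*(t)\le\delta^*(\varepsilon)e^{-\Lambda(t-\varepsilon)}$ for all $t$. Combining these facts with (7),
$$\delta(\varepsilon)\le\frac1y\int_{\varepsilon-h}^\infty\delta^*\le\frac{e^{\Lambda h}}{\Lambda y}\,\delta^*(\varepsilon).$$
Using $h\le y$ with $y=1/\Lambda$ gives the constant $e$. Using
$$h=\frac y2+\ln\frac{\sinh(y/2)}{y/2}\le\frac y2+\frac{y^2}{24}$$
with $y=2/\Lambda$ gives $\frac e2e^{1/(6\Lambda)}$. $\square$

### A.2 Proof of Remark 2

Let $R_\lambda(\varepsilon)$ be the expression under the infimum, so that $R_\lambda\ge M^*(\lambda)e^{-\lambda\varepsilon}/(e(1+\lambda))$. Let $g_\lambda$ be the density of $L^*$ tilted by $e^{\lambda x}$. It is log-concave, with variance
$$\sigma_\lambda^2=(\ln M^*)''(\lambda)\ge\frac{dc^2}{2(1-\lambda c)^2}.$$
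A log-concave density is bounded by the reciprocal of its standard deviation. Thus
$$\delta^*(\varepsilon)=M^*(\lambda)e^{-\lambda\varepsilon}\int_0^\infty e^{-\lambda v}(1-e^{-v})g_\lambda(\varepsilon+v)\,dv\le\frac{M^*(\lambda)e^{-\lambda\varepsilon}}{\sigma_\lambda\lambda(1+\lambda)}.$$

Fix $\eta\in(0,1)$. For $\lambda c\ge1-\eta$ this gives $R_\lambda/\delta^*\ge\lambda\sigma_\lambda/e\ge(1-\eta)/(e\eta)$. For $\lambda c\le1-\eta$ we have $R_\lambda\ge e^{-(1-\eta)\varepsilon/c}/(e(1+1/c))$, whereas $\delta^*(\varepsilon)=O(e^{-(1-\eta/2)\varepsilon/c})$. Let $\varepsilon\to\infty$ and then $\eta\to0$. $\square$

### A.3 Proof of Theorem 5

Put $m_i=\mu_i^2$ and $c_i=\tau_i^2-1$. By the normal form, the required value is the maximum of $\delta_L(\varepsilon)$ over the compact set
$$\tau_i\in[1/T,T],\qquad m_i\ge0,\qquad\sum_im_i\le K^2,\qquad\sum_i\frac{m_i}{1+c_i}\le K^2.$$
Every point of this set is realized by a mechanism with diagonal covariances.

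**Smoothing.** Let $G\sim N(\eta^2/2,\eta^2)$ be independent of $L$, and put $V_\eta=\delta_{L+G}(\varepsilon)$. This is the profile after taking a product with $\mathcal G(\eta,1)$. The function $x\mapsto(1-e^{\varepsilon-x})_+$ is 1-Lipschitz, so $V_\eta\to\delta_L(\varepsilon)$ uniformly as $\eta\to0$. It suffices to show that each $V_\eta$ has a maximizer of the stated form.

Take any maximizer. By rotating within eigenspaces, assume that the shifted axes $1,\dots,r$ have distinct $c_i$. On each unshifted axis, replace $\tau_i$ by $T$ if $\tau_i\ge1$, and by $1/T$ otherwise. The old pair is a post-processing of the new one: add independent Gaussian noise and rescale, or resample if $\tau_i=1$. The constraints are unaffected, so we still have a maximizer. Suppose for a contradiction that $r\ge3$.

**First-order conditions.** Let $F$ be the density of $L+G+\sum_{i\le r}c_i\xi_i$, with independent exponentials $\xi_i$. It is smooth and positive. Define
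$$\pi_i(x)=\prod_{j\le r,\ j\ne i}(1+c_jx).$$
By (8) and (9), $\partial V_\eta/\partial m_i$, as a function of $\varepsilon$, has transform $\mathbb Ee^{\lambda(L+G)}/(2(1-\lambda c_i))$. This is also the transform of $\frac12\pi_i(\partial)F$, where $\partial$ denotes differentiation. The factor from $G$ decays rapidly on vertical lines, which justifies inversion and differentiation under the integral. Hence
$$\frac{\partial V_\eta}{\partial m_i}=\tfrac12\big(\pi_i(\partial)F\big)(\varepsilon).$$

The constraints are linear in $m$, and $m_1,\dots,m_r>0$. Also $\pi_i(0)=1$, and $\pi_i(1)$ is a fixed positive multiple of $1/(1+c_i)$. The Karush–Kuhn–Tucker conditions therefore give $A,B\ge0$ such that
$$\big(\pi(\partial)F\big)(\varepsilon)=A\pi(0)+B\pi(1)\qquad\text{for }\pi=\pi_1,\dots,\pi_r.\tag{10}$$

The $\pi_i$ are linearly independent. Indeed, $\sum a_i\pi_i=0$ implies $\sum a_i/(1+c_ix)=0$, so $\sum a_ic_i^k=0$ for all $k\ge0$, and the $c_i$ are distinct. Thus (10) holds for every polynomial of degree below $r$. Taking $\pi=1,x,x^2$ gives
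$$F(\varepsilon)=A+B,\qquad F'(\varepsilon)=F''(\varepsilon)=B.$$
Let $s=B/(A+B)\in[0,1]$ and $F_s(x)=e^{-sx}F(x)$. Then
$$F_s'(\varepsilon)=0,\qquad F_s''(\varepsilon)=s(1-s)F_s(\varepsilon)\ge0.\tag{11}$$

**The shape of $F_s$.** Up to normalization, $F_s$ is the density of the same independent sum with every summand tilted by $e^{-sx}$. These tilts are integrable because $1+sc_i>0$.

For $i\le r$, the loss of axis $i$ plus $c_i\xi_i$ is Gaussian if $c_i=0$. Otherwise it is an affine image of a non-central $\chi^2_3$. In both cases it is log-concave, and remains so after tilting.

After tilting, the unshifted axes contribute a constant plus $X-Y$, where $X,Y$ are independent gamma variables, possibly absent, with shapes in $\{\frac12,1,\frac32,\dots\}$. Shapes of at least 1 are log-concave. Shape $\frac12$ has a decreasing density. If both shapes are $\frac12$, then $X-Y$ is unimodal: its density $\int_0^\infty f_X(x+y)f_Y(y)\,dy$ decreases for $x>0$, and likewise increases for $x<0$.

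The convolution of a log-concave density with a unimodal distribution is unimodal [10]. So $F_s$ is proportional to the convolution of a bounded unimodal density $u$ with the $N(0,\eta^2)$ density. Let $x_0$ be a mode of $u$. Then $F_s'(x)$ is a smooth positive function times
$$\Gamma(x)=\int e^{x(y-x_0)/\eta^2}e^{-y^2/(2\eta^2)}\,du(y).$$
The measure $(y-x_0)\,du(y)$ is nonpositive and nonzero, so $\Gamma'<0$ everywhere. Consequently $F_s''<0$ at every zero of $F_s'$. This contradicts (11), so $r\le2$. $\square$
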